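\documentclass[sigconf]{acmart}
\setcopyright{none}
\renewcommand\footnotetextcopyrightpermission[1]{}
\usepackage{amsmath}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\begin{document}

\title{Stable and Truthful Cost Sharing: Extending the Claus--Kleitman Rule from Trees to Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nodes of an undirected graph with non-negative edge costs share the cost of a minimum spanning tree that joins them to a source. Any single node may cut some of its own edges in order to pay less. On a tree, the Claus--Kleitman rule splits the cost of each edge equally among its users. For nodes with unlimited budgets, Zhang, Zhao, Zhang and Gu extended this rule truthfully to all graphs. We show that in the worst case their extension charges a group $\Theta(\log n)$ times the cost of connecting it, and we ask whether a truthful extension can stay in the core. For unlimited budgets, we construct one. It takes $O(n^3)$ arithmetic operations, is cost monotonic and continuous, and its shares depend only on shortest-path distances. It applies the Claus--Kleitman rule to a canonical auxiliary tree, in which the distance from the root to a node is the most that any core allocation charges that node.
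\end{abstract}

\maketitle

\section{Introduction}
When a network joining agents to a source is a tree, there is a simple way to pay for it: every edge is paid for in equal parts by the agents whose route to the source uses it. This rule goes back to Claus and Kleitman~\cite{claus}. It is the Shapley value of the associated game~\cite{megiddo} and is easy to compute. It is also stable, in the sense that no group pays more than it would cost to connect that group alone.

On a general graph the tree has to be chosen, and an agent can influence the choice by cutting its adjacent edges. Zhang, Zhao, Zhang and Gu~\cite{zhang} studied this behavior. Their average marginal cost mechanism (AMCM) is truthful, meaning that a cut never lowers the share of the agent who makes it. They also proved that the AMCM agrees with the Claus--Kleitman rule on trees.

Two advantages of the rule are lost in this extension. The AMCM is defined through exponentially many Steiner tree problems, and it is unstable already on a cycle with four edges. This leads to our question: \emph{can the Claus--Kleitman rule be extended to all graphs so that it is truthful, stable and computable in polynomial time?} An extension has to make distant agents contribute to the edges near the source. Stability limits these contributions whenever the distant agents have other routes. An agent may therefore try to shift costs onto others by cutting those routes.

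\emph{Our contribution:} We answer the question positively in the setting of the AMCM, where budgets are unlimited. Our maximal height mechanism (MHM) satisfies the four properties proved for the AMCM: truthfulness, budget balance, cost monotonicity and positiveness. In addition, it is stable and takes $O(n^3)$ operations for $n$ agents. It agrees with the Claus--Kleitman rule on trees, and also on trees with additional edges that shorten no route (Section~\ref{sec:mhm}).

The mechanism comes from a structural result about the core (Section~\ref{sec:core}). One shortest-path computation gives, for every agent, the largest share that a core allocation can assign to it. Exactly one tree game has its core inside the original core and retains all these largest shares. The MHM is the Claus--Kleitman rule for that game. We also show that the worst-case instability of the AMCM is $\Theta(\log n)$. Finally, three small examples show that a stable extension cannot resist joint cuts by two agents, cannot be piecewise linear, and cannot be carried over to the budgeted selection function of~\cite{zhang} (Section~\ref{sec:limits}).

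\section{Related Work}
Some stable rules give each agent the cost of one edge of a minimum spanning tree. Examples are the rule of Bird~\cite{bird} (see also Granot and Huberman~\cite{granot}) and the cost monotonic rule of Dutta and Kar~\cite{dutta}. On a path of unit edges they charge everybody $1$, so they do not extend the Claus--Kleitman rule.

Other rules apply the Shapley value to a suitable game. The Kar solution~\cite{kar} need not lie in the core. The folk solution~\cite{feltkamp,folk} and the cycle-complete solution~\cite{trudeau} first lower some edge costs, and they lie in the core of the game in which coalitions cannot use outsiders. Bogomolnaia and Moulin~\cite{bm} studied further rules that respond to more of the costs than the folk solution does. The folk and cycle-complete solutions are piecewise linear, and Theorem~\ref{thm:limits} shows that no core selection of this kind has the extension property we require. Edge cutting is treated in~\cite{zhang}, and together with private valuations in~\cite{zhangprivate}. These two papers do not require stability.

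The core itself is computationally difficult. Testing membership is coNP-hard~\cite{faigle}, and related optimization problems remain hard when coalitions may use outsiders~\cite{zou}. The closest work to our Section~\ref{sec:core} is that of Trudeau and Vidal-Puga~\cite{extreme}, who generate extreme core allocations from marginal games. The minimum in our Theorem~\ref{thm:minmax} is a network design problem with two routes for one pair of nodes and one route for all other pairs. Arkin and Hassin~\cite{arkin} solved problems of this type by matroid methods.

Several of our tools are borrowed. A standard way to obtain core allocations is to distribute an optimal dual solution of Edmonds' arborescence program~\cite{edmonds}; see Jain and Vazirani~\cite{jv} and Gangam \textit{et al.}~\cite{gangam}. Our stability proof is an instance of it. What is new is the choice of the dual solution and its behavior under cuts. Theorem~\ref{thm:minmax} uses an integrality theorem of Frank~\cite{frank}. The bounds for the AMCM adapt the greedy bound and the diamond graphs of Imase and Waxman~\cite{imase} for online Steiner trees.

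In summary, we know of no earlier rule, of any running time, that has been shown to be truthful and stable and to extend the Claus--Kleitman rule.

\section{The Model}
We use the model of~\cite{zhang} with unlimited budgets. An undirected graph $G=\langle V\cup\{s\},E\rangle$ has a source $s$ and a public cost $c_e\ge0$ on each edge. The type $\theta_i$ of a node is its set of adjacent edges. Each $i\in V$ reports a subset $\theta_i'\subseteq\theta_i$, and the source reports all its edges. An edge is available when both its ends report it.

Fix a report profile $\theta'$. Let $H$ be the component of $s$ in the graph of available edges, let $N$ be its node set, and put $U=N\setminus\{s\}$ and $n=|U|$. A mechanism $(g,f,x)$ selects nodes $g(\theta')$ and edges $f(\theta')$, and it charges $x_i(\theta')$ to node $i$. Except in Theorem~\ref{thm:limits}(3), every mechanism selects $g(\theta')=U$ and a minimum spanning tree (MST) of $H$, and charges nothing outside $U$. We write $M$ for the cost of an MST. For $S\subseteq U$, let $x(S)=\sum_{i\in S}x_i$, and let $v(S)$ be the least cost of a connected subgraph of $H$ containing $S\cup\{s\}$. Thus $v(U)=M$. The AMCM charges the Shapley value of $v$.

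The first four properties are those of~\cite{zhang}.

\begin{definition}
A mechanism satisfies
\begin{itemize}
\item \textbf{truthfulness} if $x_i(\theta_i,\theta'_{-i})\le x_i(\theta_i',\theta'_{-i})$ whenever $i$ is selected under both profiles;
\item \textbf{budget balance} if the shares always sum to the cost of the selected edges;
\item \textbf{cost monotonicity} if raising the cost of an edge adjacent to a selected node never lowers its share;
\item \textbf{positiveness} if no share is ever negative.
\end{itemize}
\end{definition}

Stability means that no group would rather build its own network, even if it may route through the other nodes.

\begin{definition}
The \textbf{core} consists of all $x\in\mathbb R^U$ with $x(U)=M$ and $x(S)\le v(S)$ for every $S\subseteq U$. A mechanism satisfies \textbf{stability} if its shares always lie in the core.
\end{definition}

All spanning trees are rooted at $s$, and $T[a,b]$ denotes the set of edges on the path from $a$ to $b$ in $T$. The Claus--Kleitman share of $i$ on $T$ is $\sum_{e\in T[s,i]}c_e/n_e$, where $n_e$ is the number of nodes $j$ with $e\in T[s,j]$. We ask for these shares whenever the edges outside $T$ shorten no route.

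\begin{definition}
\label{def:ck}
A mechanism \textbf{extends the Claus--Kleitman rule} if it charges the Claus--Kleitman shares on $T$ whenever $T$ is a spanning tree of $H$ such that $c_{(a,b)}\ge c(T[a,b])$ for every edge $(a,b)$ of $H$.
\end{definition}

\section{Cost Sharing with Maximal Heights}
\label{sec:mhm}
The idea is to give each node a height, which is the total length of network that it helps to pay for. On a tree, the height should be the distance from the source. On a general graph, we take the heights to be as large as the following condition allows.

\begin{definition}
A \textbf{height function} is a map $\eta:N\to\mathbb R$ with $\eta_s=0$ and $|\eta_a-\eta_b|\le c_{(a,b)}$ on every edge of $H$. The \textbf{descent} of a spanning tree $T'$ with parent map $p'$ is
\[
D_\eta(T')=\sum_{y\in U}\max\{\eta_{p'(y)}-\eta_y,0\}.
\]
A height function is \textbf{admissible} if $D_\eta(T')\le c(T')-M$ for every spanning tree $T'$.
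\end{definition}

The \emph{level} of an edge $e=(a,b)$ is $w_\eta(e)=\max\{\eta_a,\eta_b\}-c_e$. Summing over a spanning tree gives
\begin{equation}
\label{eq:sum}
w_\eta(T')=\sum_{y\in U}\eta_y+D_\eta(T')-c(T').
\end{equation}
Fix an MST $T$. For $y\in U$, let $p(y)$ be its parent, $e_y=(p(y),y)$ and $c_y=c_{e_y}$. Recall that $c_y\le c_{(a,b)}$ whenever $(a,b)$ is an edge and $e_y\in T[a,b]$.

\begin{lemma}
\label{lem:local}
A map $\eta$ with $\eta_s=0$ is an admissible height function if and only if
\begin{align}
\eta_y-c_y&\le\eta_{p(y)},\label{eq:A}\\
\eta_a&\le\eta_y-c_y+c_{(a,b)},\label{eq:B}
\end{align}
where (\ref{eq:A}) ranges over $y\in U$, and (\ref{eq:B}) ranges over both orientations $(a,b)$ of each edge of $H$ and all $e_y\in T[a,b]$.
\end{lemma}

\begin{proof}
By (\ref{eq:sum}), the descent condition says that $w_\eta(T')\le\sum_y\eta_y-M$ for all $T'$. This holds if and only if $D_\eta(T)=0$ and $T$ is a maximum spanning tree for $w_\eta$. The first requirement is (\ref{eq:B}) for the edges $(a,b)$ of $T$. It gives $w_\eta(e_y)=\eta_y-c_y$. By the cycle criterion for maximum spanning trees, the second requirement is then (\ref{eq:B}) for the remaining edges.

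Every height function satisfies (\ref{eq:A}). Conversely, (\ref{eq:A}) says that $\eta_y-c_y$ is at most the value of $\eta$ at either end of $e_y$. Applying (\ref{eq:B}) to the edge of $T[a,b]$ adjacent to $b$ then gives $\eta_a\le\eta_b+c_{(a,b)}$.
\end{proof}

These constraints can be solved by shortest paths. Let $\Gamma$ be the directed graph whose vertices are the nodes in $N$ and the edges of $T$, with the following arcs.
\begin{itemize}
\item For each $y\in U$, there is an arc $p(y)\to e_y$ of length $0$ and an arc $y\to e_y$ of length $-c_y$.
\item For each edge $e=(a,b)$ of $H$ and each $\alpha\in T[a,b]$, there are arcs $\alpha\to a$ and $\alpha\to b$ of length $c_e$. We say that they are \emph{labelled} $e$.
\end{itemize}
Since $T$ is an MST, every walk that starts and ends in $N$ has non-negative length. In particular, $\Gamma$ has no negative cycle. The walk $y\to e_y\to p(y)$ using the label $e_y$ has length $0$ whatever the costs are. We call a sequence of such steps a \emph{climb}.

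\begin{lemma}
\label{lem:max}
There is a pointwise greatest admissible height function $h$. Write $w=w_h$. In $\Gamma$, the distance from $s$ to $a\in N$ is $h_a$, and the distance from $s$ to $\alpha\in T$ is $w(\alpha)$. Moreover, $w(\alpha)\ge0$ for all $\alpha\in T$.
\end{lemma}

\begin{proof}
Consider functions $\pi$ on the vertices of $\Gamma$ with $\pi(s)=0$ that increase along each arc by at most its length. These are exactly the functions that satisfy $\pi(e_y)=\pi(y)-c_y$ and whose restriction to $N$ satisfies (\ref{eq:A}) and (\ref{eq:B}). All vertices are reachable from $s$, so the distance from $s$ is the greatest such function.

For the last claim, let $\beta_a$ be the largest edge cost on $T[s,a]$, with $\beta_s=0$. Then $\beta$ satisfies (\ref{eq:A}). If $e_y\in T[a,b]$ for an edge $(a,b)$, then $T[s,a]\subseteq T[s,y]\cup T[a,b]$. Hence
\[
\beta_a\le\max\{\beta_y,c_{(a,b)}\}\le\beta_y+c_{(a,b)}-c_y,
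\]
because both terms of the maximum are at least $c_y$. Thus $\beta$ is admissible and $h_y\ge\beta_y\ge c_y$.
\end{proof}

For $a\ne b$, let $m(a,b)$ be the least level $w(\alpha)$ of an edge $\alpha\in T[a,b]$, and let $m(a,a)=h_a$. Put
\[
q(a,b)=h_b-m(a,b).
\]
The definition and the two lemmas give
\begin{gather}
0\le m(a,b)\le\min\{h_a,h_b\},\label{eq:F1}\\
m(a,b)\ge\min\{m(a,y),m(y,b)\},\label{eq:F2}\\
q(a,b)\le c_{(a,b)}\quad\text{for every edge }(a,b).\label{eq:F3}
\end{gather}
As $T$ is a maximum spanning tree for $w$, the number $m(a,b)$ for $a\ne b$ is the maximum, over all paths from $a$ to $b$ in $H$, of the least level on the path. So $h$, $m$ and $q$ do not depend on the choice of $T$.

For $t\ge0$, consider the forest formed by the nodes of height above $t$ and the edges of $T$ of level above $t$. We call the node sets of its components \emph{$t$-clusters}. For $t<h_i$, the $t$-cluster of $i$ is $K_t(i)=\{j\in U:m(i,j)>t\}$. As $t$ increases, each cluster pays at unit rate, and its members split the payment equally:
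\begin{equation}
\label{eq:share}
x_i=\int_0^{h_i}\frac{dt}{|K_t(i)|}
=\int_0^{q(s,i)}\frac{dr}{|\{j\in U:q(j,i)<r\}|}.
\end{equation}
The second form follows by substituting $r=h_i-t$. Algorithm~\ref{alg} summarizes the mechanism, and Example~\ref{ex} illustrates it.

\begin{algorithm}[htb]
\caption{Maximal Height Mechanism (MHM)}
\label{alg}
\textbf{Input}: A report profile $\theta'$\\
\textbf{Output}: $g(\theta')$, $f(\theta')$, $x(\theta')$
\begin{algorithmic}[1]
\STATE Find $H$ and an MST $T$ of $H$;
\STATE Set $g(\theta')=U$ and $f(\theta')=T$;
\STATE Compute $h$ and the levels on $T$ as distances from $s$ in $\Gamma$;
\STATE Compute $m(i,j)$ for all $i,j\in N$;
\STATE Charge each $i\in U$ by Equation~(\ref{eq:share}), and all other nodes $0$;
\STATE \textbf{return} $g(\theta'),f(\theta'),x(\theta')$
\end{algorithmic}
\end{algorithm}

\begin{example}
\label{ex}
Take the path $s,A,B,C$ with unit costs, and add an edge $(s,C)$ of cost $z\ge1$. The path is an MST, and $h=(1,\min\{2,z\},\min\{3,z\})$ on $A,B,C$. For $z=2$, the three edges of the path have levels $0,1,1$. The only cluster for $t<1$ is $\{A,B,C\}$, and the clusters for $1\le t<2$ are $\{B\}$ and $\{C\}$. The shares are as follows.
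\begin{center}
\begin{tabular}{cccc}
\toprule
 & $x_A$ & $x_B$ & $x_C$\\
\midrule
$z=1$ & $1$ & $1$ & $1$\\
$z=2$ & $1/3$ & $4/3$ & $4/3$\\
$z\ge3$ & $1/3$ & $5/6$ & $11/6$\\
\bottomrule
\end{tabular}
\end{center}
The last row is the Claus--Kleitman rule. The first row is the only core allocation for $z=1$. There the AMCM charges $(5/6,4/3,5/6)$, so $A$ and $B$ pay $13/6$ although $v(\{A,B\})=2$.
\end{example}

\subsection{Properties of MHM}
We first study how $q$ changes with the graph.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item For a fixed graph $H$, the functions $h$, $m$ and $q$ are continuous in the costs.
\item They do not change when we delete an edge $(a,b)$ that costs at least as much as some other path from $a$ to $b$.
\item When we delete a bridge, they do not change on the nodes that remain connected to $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The cost vectors for which a given tree is an MST form a closed set. On this set the functions are continuous by Lemma~\ref{lem:max}. Finitely many such sets cover all cost vectors.

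(2) An MST of the smaller graph is also an MST of $H$. Compute $h$ and $q$ in the smaller graph. By (\ref{eq:F1}) and (\ref{eq:F2}), we have $m(a,b)\ge m(a,y)+m(y,b)-h_y$ for all nodes, so $q$ satisfies the triangle inequality. Applying (\ref{eq:F3}) along the other path gives $q(a,b),q(b,a)\le c_{(a,b)}$. These are the constraints (\ref{eq:B}) of the deleted edge. So $h$ is admissible in $H$. It is greatest there because $H$ only adds constraints.

(3) The bridge is an edge $e_y$ of $T$. Consider the part of $\Gamma$ formed by $e_y$ and the nodes and edges of the subtree of $y$. All arcs between this part and the rest have $p(y)$ as an end. Since $\Gamma$ has no negative cycle, removing this part changes no distance in the rest.
\end{proof}

The next lemma is the main step. Raising the cost of an edge at $i$ can raise some levels and lower others. We show that the lowest level between $i$ and any other node never rises by more than the height of $i$.

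\begin{lemma}
\label{lem:mono}
Let $i\in U$, and let $c'$ arise from $c$ by raising the cost of an edge $e=(i,k)$. Then $q'(j,i)\ge q(j,i)$ for all $j\in N$, where primes refer to $c'$.
\end{lemma}

\begin{proof}
By continuity, we may assume that the other edges have distinct positive costs. These costs divide $(0,\infty)$ into finitely many open intervals. Again by continuity, we may assume that $c_e$ and $c'_e$ lie in the same interval. Then $c$ and $c'$ have the same MST $T$, and only the lengths in $\Gamma$ differ. The arcs labelled $e$ become longer. If $e=e_y$ lies in $T$, the arc $y\to e$ becomes shorter. No other arc changes.

\emph{Step 1: $h'_i\ge h_i$.} Take a simple $c'$-shortest path from $s$ to $i$. Suppose that it uses the shortened arc $y\to e$. Then $y\ne i$, so $y=k$ and $p(k)=i$. Replace the part after $k$, which has non-negative length, by the climb from $k$ to $i$. In either case we obtain a walk to $i$ of $c'$-length $h_i'$ whose $c$-length is no larger.

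\emph{Step 2: reduction to one case.} Let $j\ne i$, and choose $\alpha\in T[i,j]$ with $w(\alpha)=m(i,j)$. Since $m'(i,j)\le w'(\alpha)$, it suffices to prove
\begin{equation}
\label{eq:goal}
w'(\alpha)\le h_i'+w(\alpha)-h_i.
\end{equation}
Let $P$ be a simple $c$-shortest path from $s$ to $\alpha$. If $P$ has no arc labelled $e$, then $w'(\alpha)\le w(\alpha)$, and Step 1 gives (\ref{eq:goal}). Otherwise, let the last such arc start at $\alpha_0$, and let $P_1$ be the part of $P$ after this arc. No arc of $P_1$ becomes longer. If $P_1$ starts at $i$, its $c$-length is $w(\alpha)-h_i$, and (\ref{eq:goal}) follows.

So assume that $P_1$ starts at $k$, and put $\omega=w(\alpha_0)$. There is also an arc $\alpha_0\to i$ labelled $e$, and heights do not decrease along a shortest path. Hence every node $y$ on $P_1$ satisfies
\begin{equation}
\label{eq:chain}
h_y\ge h_k=\omega+c_e\ge h_i.
\end{equation}

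\emph{Step 3: $P_1$ visits $i$ or an ancestor of $i$.} Delete from $T$ all edges of level at most $\omega$, and let $R$ be the component of $k$. We regard $R$ as a set of nodes and edges, and thus as a set of vertices of $\Gamma$. Since $\alpha_0\in T[i,k]$, we have $i\notin R$. It follows that $\alpha\notin R$. Otherwise $T[i,j]$ would enter $R$ through an edge of level at most $\omega<w(\alpha)$, contrary to the choice of $\alpha$. Thus $P_1$ leaves $R$. There are three possible types for the first arc by which it does so.
\begin{itemize}
\item An arc $\gamma\to a$ labelled $(a,b)$, with $\gamma\in R$. It lies on a shortest path, so $h_a=w(\gamma)+c_{(a,b)}$. By (\ref{eq:B}), all edges of $T[a,b]$ have level at least $w(\gamma)>\omega$. Then $a\in R$, a contradiction.
\item An arc $p(y)\to e_y$, with $p(y)\in R$. Here $w(e_y)=h_{p(y)}>\omega$ by (\ref{eq:chain}). Then $e_y\in R$, a contradiction.
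\item An arc $y\to e_y$, with $y\in R$ and $w(e_y)\le\omega$.
\end{itemize}
Only the third type remains. Then $y$ is the node of $R$ closest to $s$, so $k$ lies in the subtree of $y$. By (\ref{eq:chain}),
\[
c_y=h_y-w(e_y)\ge h_k-\omega=c_e.
\]
Suppose that $e_y\in T[i,k]$. Then also $c_y\le c_e$, and $e_y=e$ because the costs are distinct. So $T[i,k]=\{e\}$ and $\alpha_0=e_y$, which means that $P$ visits $\alpha_0$ twice. This is impossible. Hence $e_y\notin T[i,k]$, and $i$ lies in the subtree of $y$ as well.

\emph{Step 4: rerouting.} Follow a $c'$-shortest path from $s$ to $i$, climb from $i$ to $y$, and follow $P_1$ from $y$ to $\alpha$. This walk has $c'$-length at most $h_i'+w(\alpha)-h_y$. By (\ref{eq:chain}) we have $h_y\ge h_i$, which proves (\ref{eq:goal}).
\end{proof}

\begin{theorem}
The MHM satisfies truthfulness and cost monotonicity.
\end{theorem}

\begin{proof}
The second integral in (\ref{eq:share}) is non-decreasing in each $q(j,i)$, $j\in N$. So Lemma~\ref{lem:mono} gives cost monotonicity.

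Now let $i$ cut some edges and remain connected to $s$. Delete these edges one at a time. There are two cases.
\begin{itemize}
\item The edge is not a bridge of the current graph. Raise its cost until it exceeds the total cost of the other edges. This does not lower $x_i$. By Lemma~\ref{lem:basic}(2), deleting the edge afterwards changes nothing.
\item The edge is a bridge. By Lemma~\ref{lem:basic}(3), the only effect on the second integral in (\ref{eq:share}) is that some nodes $j$ disappear from the denominator.
\end{itemize}
In neither case does $x_i$ decrease.
\end{proof}

\begin{theorem}
\label{thm:bb}
The MHM satisfies budget balance and positiveness.
\end{theorem}

\begin{proof}
Positiveness is clear from (\ref{eq:share}). The sum of the shares is the integral over $t\ge0$ of the number of $t$-clusters. The number of components of a forest is its number of nodes minus its number of edges. Since the heights and the levels on $T$ are non-negative,
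\[
x(U)=\sum_{y\in U}h_y-\sum_{y\in U}w(e_y)=\sum_{y\in U}c_y=M.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:stable}
The MHM satisfies stability.
\end{theorem}

\begin{proof}
For $S\subseteq U$, define
\begin{equation}
\label{eq:ustar}
u^*(S)=\int_0^\infty\#\{t\text{-clusters that meet }S\}\,dt.
\end{equation}
Clearly $x(S)\le u^*(S)$. Take a tree of cost $v(S)$ containing $S\cup\{s\}$, and direct it away from $s$. No cluster contains $s$, so every $t$-cluster that meets $S$ is entered by an edge $(a,b)$ of this tree. For a given $t$, the edge enters at most one cluster, and it does so only if $m(a,b)\le t<h_b$. By (\ref{eq:F3}), this interval has length at most $c_{(a,b)}$. Summing over the edges gives $u^*(S)\le v(S)$.
\end{proof}

\begin{theorem}
The shares of the MHM can be computed from $H$ with $O(n^3)$ arithmetic operations and comparisons. They are continuous in the costs and depend only on the shortest-path distances in $H$.
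\end{theorem}

\begin{proof}
The graph $\Gamma$ has $2n+1$ vertices and $O(n^3)$ arcs. After keeping only the shortest of any parallel arcs, the Bellman--Ford algorithm takes $O(n^3)$ steps. All values $m(i,j)$ are found by traversing $T$ from each node, and each integral is evaluated by sorting.

If $h_i$ and all $m(i,j)$ change by at most $\varepsilon$, the first integrand in (\ref{eq:share}), extended by $0$ for $t\ge h_i$, changes only on a set of measure at most $n\varepsilon$. It is bounded by $1$, so continuity follows from Lemma~\ref{lem:basic}(1). By Lemma~\ref{lem:basic}(2), we may delete each edge that costs more than the distance between its ends, and then join every non-adjacent pair by an edge whose cost is their distance. The resulting complete graph depends only on the distances.
\end{proof}

\begin{theorem}
The MHM extends the Claus--Kleitman rule.
\end{theorem}

\begin{proof}
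Let $T$ be as in Definition~\ref{def:ck}. It is an MST by the cycle criterion. Put $\eta_a=c(T[s,a])$. Then (\ref{eq:A}) holds with equality. If $(a,b)$ is an edge and $e_y\in T[a,b]$, then
\[
\eta_a-\eta_{p(y)}\le c(T[p(y),a])\le c(T[a,b])\le c_{(a,b)},
\]
which is (\ref{eq:B}). No height function exceeds $\eta$, so $h=\eta$ and $w(e_y)=h_{p(y)}$. Let $e_y\in T[s,i]$ and $h_{p(y)}\le t<h_y$. Then $K_t(i)$ is exactly the subtree of $y$. This interval contributes $c_y/n_{e_y}$ to $x_i$, and these intervals partition $[0,h_i)$.
\end{proof}

\section{Maximal Heights and the Core}
\label{sec:core}
We now describe the MHM in terms of the game $v$ alone, and then measure how far the AMCM can be from the core.

\subsection{A Characterization of MHM}
We use the following consequence of a theorem of Frank~\cite{frank}. Take a directed graph on $U\cup\{s\}$ with non-negative arc costs, and let $\delta^-(X)$ be the set of arcs entering $X$. Let $r$ be a non-negative integer function on the non-empty subsets of $U$ such that $r(X)+r(Y)\le r(X\cap Y)+r(X\cup Y)$ whenever $X\cap Y\ne\emptyset$. Then the linear program
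\begin{equation}
\label{eq:lp}
\min\{c\cdot z:\ z\ge0,\ z(\delta^-(X))\ge r(X)\text{ for }\emptyset\ne X\subseteq U\},
\end{equation}
if feasible, has an integral optimal solution.

\begin{theorem}
\label{thm:minmax}
For every $i\in U$,
\begin{align*}
h_i&=\max\{x_i: x\text{ lies in the core}\}\\
&=\min\{v(S)+v(S')-M:\ S\cup S'=U,\ i\in S\cap S'\}.
\end{align*}
\end{theorem}

\begin{proof}
The proofs of Theorems~\ref{thm:bb} and~\ref{thm:stable} work for any non-negative split of a cluster's payment among its members. Letting $i$ pay for all clusters that contain it gives a core allocation with $x_i=h_i$.

Every core allocation is non-negative, since $x_j\ge M-v(U\setminus\{j\})\ge0$. So for $S,S'$ as in the statement,
\begin{equation}
\label{eq:two}
M+x_i\le M+x(S\cap S')=x(S)+x(S')\le v(S)+v(S').
\end{equation}
It remains to find $S,S'$ with $v(S)+v(S')\le M+h_i$. Replace each edge of $H$ by two opposite arcs of the same cost. Let $r(X)=2$ if $i\in X$, and $r(X)=1$ otherwise. This function meets Frank's condition with equality. Let $\lambda$ be the value of (\ref{eq:lp}).

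\emph{First, some pair has $v(S)+v(S')\le\lambda$.} View an integral optimal solution as a directed multigraph. It contains a spanning arborescence rooted at $s$ and, by Menger's theorem, two arc-disjoint paths from $s$ to $i$. Keep these paths. For each node on neither path, also keep the arc of the arborescence that enters it. The additional arcs form trees hanging from the paths. Assign each of these trees to one path that contains its root. We get two arc-disjoint connected subgraphs that both contain $s$ and $i$ and together cover $U$.

\emph{Second, $\lambda\le M+h_i$.} For a height function $\eta$, put
\[
L(\eta)=\min_{T'}\bigl(c(T')-D_\eta(T')\bigr),
\]
where $T'$ ranges over the spanning trees. Then $L(\eta)\le M$, with equality exactly when $\eta$ is admissible.

Let $(\xi_X)\ge0$ be an optimal dual solution of (\ref{eq:lp}). The load $\ell(a,b)=\sum_{X:\,b\in X,\,a\notin X}\xi_X$ of each arc is at most its cost. Put $\eta_a=\sum_{X\ni a}\xi_X$. Then $\ell(a,b)-\ell(b,a)=\eta_b-\eta_a$. So $\eta$ is a non-negative height function, and
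\[
\ell(a,b)\le c_{(a,b)}-\max\{\eta_a-\eta_b,0\}.
\]
A spanning tree directed away from $s$ enters every $X$. Therefore $\sum_X\xi_X\le L(\eta)$, and $\lambda=\sum_X\xi_X+\eta_i\le L(\eta)+\eta_i$.

Now let $\eta$ maximize $L(\eta)+\eta_i$ over the compact set of non-negative height functions, with ties broken in favor of larger $L(\eta)$. It suffices to show that $L(\eta)=M$, because then $\eta_i\le h_i$. Suppose that $L(\eta)<M$.

By (\ref{eq:sum}), the trees attaining $L(\eta)$ are the maximum spanning trees for $w_\eta$. Call $\max\{\eta_a,\eta_b\}$ the top of an edge $(a,b)$. Let $T^\circ$ be the maximum spanning tree found by Kruskal's algorithm when ties favor a lower top. For every $t$, the tree $T^\circ$ has the fewest edges with top above $t$ among all maximum spanning trees. Indeed, the same edge order is still greedy after a sufficiently small constant is subtracted from the weights of these edges. In a spanning tree with parent map $p'$, the number of these edges is
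\[
|\{y\in U:\eta_y>t\}|+|\{y\in U:\eta_{p'(y)}>t\ge\eta_y\}|.
\]
Since $L(\eta)<M\le c(T^\circ)$, the tree $T^\circ$ has positive descent. So the second term is positive for $T^\circ$ at some $t\ge0$. At this $t$, it is then positive for every tree attaining $L(\eta)$.

Lower all heights above $t$ by a sufficiently small $\varepsilon>0$. The result is a non-negative height function. No descent increases, and the descent of every tree attaining $L(\eta)$ falls by at least $\varepsilon$. Thus $L$ rises by at least $\varepsilon$, while $\eta_i$ falls by at most $\varepsilon$. This contradicts the choice of $\eta$.
\end{proof}

A \emph{tree game} on $U$ is given by a rooted tree with non-negative edge lengths and a placement of the members of $U$ at its vertices. A vertex may hold any number of members, including none. The value $u(S)$ is the length of the union of the paths from the root to the members of $S$.

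The game $u^*$ in (\ref{eq:ustar}) is a tree game. Any two clusters are nested or disjoint, so they form a tree under inclusion once a root is added. Give the edge from a cluster to its parent the length of the interval of $t$ during which it is a cluster. Place each node at the smallest cluster containing it, or at the root if there is none. The path of $a$ then has length $h_a$, and the paths of $a$ and $b$ share a length $m(a,b)$. Equation~(\ref{eq:share}) is the Claus--Kleitman rule on this tree. The next theorem shows that this game is canonical.

\begin{theorem}
\label{thm:unique}
Let $u$ be a tree game with $u(U)=M$ and $u(S)\le v(S)$ for all $S\subseteq U$. Then $u(\{i\})\le h_i$ for every $i\in U$. Equality holds for all $i$ if and only if $u=u^*$.
\end{theorem}

\begin{proof}
Place $s$ at the root, and let $\mu(a,b)$ be the length shared by the paths of $a$ and $b$ in the tree of $u$. For $b\notin S$,
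\begin{equation}
\label{eq:marg}
u(S\cup\{b\})-u(S)=u(\{b\})-\max_{a\in S\cup\{s\}}\mu(a,b).
\end{equation}
This is non-increasing in $S$. Hence, for any order of $U$, the vector $x$ of marginal costs satisfies $x(S)\le u(S)\le v(S)$ and lies in the core. Putting $i$ first and using Theorem~\ref{thm:minmax} gives $u(\{i\})\le h_i$. The game $u^*$ attains all these bounds.

Now assume that $u(\{i\})=h_i$ for all $i$. Let $(a,b)$ be an edge with both ends in $U$, and take the marginal costs $x$ for an order beginning with $a,b$. Then $x_a=h_a$ and $x_b=h_b-\mu(a,b)$. Let $S,S'$ attain the minimum in Theorem~\ref{thm:minmax} for $a$. All inequalities in (\ref{eq:two}) are then tight. If $b\in S\cap S'$, this gives $x_b=0$. Otherwise, say $b\notin S$. Since $a\in S$,
\[
v(S)+x_b=x(S\cup\{b\})\le v(S)+c_{(a,b)}.
\]
In both cases $\mu(a,b)\ge h_b-c_{(a,b)}$. By symmetry, $\mu(a,b)$ is at least the level of $(a,b)$. This also holds for the edges at $s$, whose levels are at most $0$. Since $\mu$ satisfies (\ref{eq:F2}), it follows that $\mu\ge m$ on all pairs.

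By (\ref{eq:marg}), each marginal cost in $u$ is at most the corresponding one in $u^*$. Along any order, both sum to $M$. So they are all equal, and $u=u^*$.
\end{proof}

\subsection{Comparison with AMCM}
\begin{theorem}
The AMCM charges every non-empty $S\subseteq U$ at most $2(1+\ln|S|)\,v(S)$. For arbitrarily large $n$, there are graphs on which it charges $\Omega(\log n)$ to a group $S$ with $v(S)=1$.
\end{theorem}

\begin{proof}
The AMCM charges expected marginal costs in a uniformly random order. Condition on the set $A$ of the first $r$ members of $S$. The last of them is uniform in $A$, and its marginal cost is at most its distance to the nearest other node of $A\cup\{s\}$. A walk around an optimal tree for $S$ shows that these distances sum over $A$ to at most $2v(S)$. So the $r$-th member pays at most $2v(S)/r$ in expectation. Summing over $r$ gives the upper bound.

For the lower bound, start with an edge $(s,o)$ of cost $1$, where $o$ has generation $0$. In each round $l=1,\dots,k$, replace every edge $(a,b)$ by two paths $a,y,b$ and $a,y',b$ with edges of cost $2^{-l}$. The new nodes have generation $l$. At the end, enlarge every node of generation $l$ to a \emph{site} of $8^{k-l}$ nodes by attaching leaves at cost $0$. Then $8^k\le n\le2\cdot8^k$, and $v$ depends only on which sites a group meets. Generate the random order by independent exponential arrival times of rate $1$. A site arrives when its first member does.

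Fix $y$ of generation $l\ge1$, with $a,b,y'$ as above, and put $\rho=8^{k-l}$. Let $Z$ be the subgraph grown from the edges $(a,y)$ and $(y,b)$. The sites $y$ and $y'$ have arrival rate $\rho$. Each of $a,b$ has rate at least $\rho$ or is the source, which is present from the start. The other sites of $Z$ have total rate at most $\sum_{r\ge1}4^r8^{-r}\rho=\rho$. Consider the event that $a,b,y'$ are present by time $1/\rho$, that $y$ arrives between $1/\rho$ and $2/\rho$, and that the other sites of $Z$ arrive after $2/\rho$. Its probability is at least
\[
\kappa=(1-\mathrm e^{-1})^3(\mathrm e^{-1}-\mathrm e^{-2})\,\mathrm e^{-2}>0.
\]

On this event, take an optimal tree for the sites present just after $y$ arrives. Remove its edges in $Z$ and its nodes in $Z$ other than $a,b$. This saves at least $2^{-l}$. If the rest is disconnected, it has two components, containing $a$ and $b$. In that case we removed a path from $a$ to $b$ and saved at least $2\cdot2^{-l}$, and a path of cost $2^{-l}$ from $y'$ joins the components again. So the first member of the site $y$ has marginal cost at least $2^{-l}$.

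Let $S$ consist of the sites on one shortest path from $s$ to $o$. Then $v(S)=1$, and $S$ contains $2^{l-1}$ sites of each generation $l\ge1$. Hence $S$ pays at least $\kappa k/2=\Omega(\log n)$.
\end{proof}

\section{Limits of Stable Extensions}
\label{sec:limits}
We close with three requirements that cannot be added. A rule on complete graphs is \emph{piecewise linear} if it is linear on each cone of cost vectors that sort the edges in a common order. For limited budgets, the selection function of~\cite{zhang} starts from $s$ and repeatedly adds a node whose budget covers an edge to a node already selected.

\begin{theorem}
\label{thm:limits}
\begin{enumerate}
\item For every stable extension of the Claus--Kleitman rule, there is a graph on which two nodes both gain from a joint cut.
\item No stable extension is piecewise linear. This remains true for the weaker form of stability in which groups cannot route through outsiders.
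\item Suppose that budgets are limited, and that a mechanism uses the selection function of~\cite{zhang} and builds an MST on the selected nodes. Suppose that its shares lie in the core of the graph induced by these nodes and $s$. Suppose also that they are the Claus--Kleitman shares whenever this graph is a tree and those shares are within the budgets. Then the mechanism is not truthful.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Join each of $A,B$ to each of $s,C,D$ by a unit edge. Then $M=4$, and any three of $A,B,C,D$ can be connected at cost $3$. So every node pays $1$. If $A$ cuts $(A,D)$ and $B$ cuts $(B,C)$, the graph becomes a tree on which $A$ and $B$ pay $1/2$ each.

(2) Take the nodes $s=0,1,2,3,4$ with $c_{(a,b)}=|a-b|$. The Claus--Kleitman share of node $4$ is $25/12$. Write $c=c^1+\dots+c^4$, where $c^r_{(a,b)}$ is $1$ if $|a-b|\ge r$ and $0$ otherwise. These vectors sort the edges in a common order. Under $c^1$ and $c^2$, node $4$ pays at most $1$, the cost of its edge to $s$. Under $c^3$ and $c^4$, we have $M=0$, and any three nodes of $U$ can reach $s$ at cost $0$ without the fourth. So all shares are $0$. A piecewise linear rule therefore charges node $4$ at most $2$ under $c$.

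(3) Join each of $s,C$ to each of $A,D$ by a unit edge. Add an edge $(A,B)$ of cost $1$ and an edge $(B,D)$ of cost $0$. Give $D$ the budget $1/2$ and the other nodes the budget $2$. All four nodes are selected, and $M=3$. Since $\{B,C,D\}$ can be connected at cost $2$, node $A$ pays at least $1$. If $A$ cuts $(A,B)$, only $A$ and $C$ are selected. With $s$ they induce a path, whose shares $1/2$ and $3/2$ are within the budgets. So $A$ gains.
\end{proof}

\section{Conclusions}
With unlimited budgets, the Claus--Kleitman rule has an extension to all undirected graphs that is truthful, stable and computable in polynomial time. The extension applies the rule to the unique tree game that stays below $v$, has total cost $M$, and retains every node's largest core share. Two questions remain open. One is whether a different selection function permits a truthful and stable extension under limited budgets. The other is whether such an extension exists for directed graphs.

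\end{document}
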